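# The sample size needed to balance the spectrum in multi-category treatment rule estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted estimation of individualized treatment rules (ITRs) is governed by a weighted design matrix, which is best conditioned when all treatment arms share one weighted second-moment matrix. We determine how many subjects are needed before weights can achieve this approximately. The covariates are arbitrary vectors in $\mathbb R^p$, and $K\ge3$ treatments are assigned independently with propensities at least $\eta$.

For any fixed tolerance, order $\eta^{-1}p\log K$ subjects suffice, with high probability, to match the arms in the Loewner order while losing only a prescribed fraction of the inverse probability weight. The common matrix is chosen from the data and may be singular. Below this order there are covariates for which, with high probability, no nonzero nonnegative weights work. The bound has no factor $\log p$, although that factor is unavoidable when the target population is fixed before treatment is assigned. For retargeted inverse probability weights, we also determine the dependence on the tolerance and the lost weight up to a logarithm of these two parameters.

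## 1 Introduction

Angle-based direct learning [19] estimates a linear ITR by weighted regression. Lee, Huling and Chen [12] bound its optimization and estimation errors through the eigenvalues of a *weighted design matrix* $\mathbf\Psi$. They recommend weights that make the second moments of all arms nearly equal.

Their theorems take the eigenvalue bounds as an assumption. Their Appendix D supposes that the arms can be matched and observes that the common target distribution is still free. This leaves a question that limits every weighting method: *how many subjects are needed before the spectrum can be balanced at all?*

We answer it without assumptions on the covariates. At fixed tolerance the answer is $\eta^{-1}p\log K$. Under equal randomization, this exceeds the number of regression coefficients by a factor of order $\log K$. Attaining it requires choosing the target after seeing the treatments.

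**Related Work.** Trimming, overlap weighting and retargeting multiply inverse probability weights (IPWs) by a function of the covariates [8, 10, 13]. For arbitrary covariates, the best guarantee we know from earlier tools combines the leverage-reducing reweighting of Cohen et al. [6] with matrix concentration [24]. It needs order $\eta^{-1}p\log(Kp)$ subjects.

The factor $\log p$ has been removed from related problems under tail assumptions [23], for random graphs after regularization [11], and when the partition can be chosen [15]. Here the vectors are arbitrary and the partition is imposed at random. Exact matching of moments is the subject of stochastic Tverberg theorems [9, 22], but exact matching of second moments needs order $Kp^2$ subjects in general position.

Our proof uses the barrier method of Batson, Spielman and Srivastava [3], in a randomized form close to [7, 20]. It also uses the Gaussian shift proof of the dual Sudakov inequality [14, Section 3.3] and the rank argument for perturbed identity matrices [1]. One lower bound adapts the stretched point sequences of [4].

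**Contributions.**

- **Distribution-free balance.** We bound the weight that must be given up to balance all arms (Theorem 3.2).
- **Matching lower bounds.** At fixed tolerance, no weighting method improves the order of the sample size. A target fixed in advance needs $\log(Kp)$ in place of $\log K$ (Theorem 3.4).
- **Consequences for ITR estimation.** For continuous outcomes, we obtain optimization and estimation bounds in the metric of the retained population, with no assumption on the arms' eigenvalues (Corollary 3.5).

## 2 Methods for Spectral Balancing

### 2.1 Model Setup

We condition throughout on the covariates $x_1,\dots,x_n\in\mathbb R^p$. Subject $i$ receives treatment $A_i\in\{1,\dots,K\}$, where $K\ge3$. Treatments are coded by the unit vertices $u_1,\dots,u_K$ of a centered regular simplex in $\mathbb R^{K-1}$. For weights $w_i\ge0$, put

$$
\Sigma_a=\frac Kn\sum_{i:A_i=a}w_ix_ix_i^T,\qquad \Sigma=\frac1K\sum_a\Sigma_a,\qquad \mathbf\Psi=\frac1K\sum_a(u_au_a^T)\otimes\Sigma_a .
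$$

The last matrix is the one in [12, eq. (8)]. We call $w$ *$\varepsilon$-balanced* if

$$
(1-\varepsilon)\Sigma\preceq\Sigma_a\preceq(1+\varepsilon)\Sigma\qquad\text{for all }a. \tag{1}
$$

This condition characterizes when $\mathbf\Psi$ is close to its ideal form $\mathbf\Psi_0=(K-1)^{-1}I_{K-1}\otimes\Sigma$.

**Proposition 2.1** (Balance and the optimization landscape). *For all weights, $\lambda_{\min}(\mathbf\Psi)\le\lambda_{\min}(\mathbf\Psi_0)$ and $\lambda_{\max}(\mathbf\Psi)\ge\lambda_{\max}(\mathbf\Psi_0)$. If $w$ is $\varepsilon$-balanced, then*

$$
(1-\varepsilon)\mathbf\Psi_0\preceq\mathbf\Psi\preceq(1+\varepsilon)\mathbf\Psi_0. \tag{2}
$$

*Conversely, (2) implies that $w$ is $2\varepsilon$-balanced.*

### 2.2 Choosing the Target Population

Let $\pi(a,x)$ be the propensity score, and let $\bar w_i=1/(K\pi(A_i,x_i))$ be the IPW scaled to have mean one. A *tilt* is a function $\omega:\mathbb R^p\to[0,1]$. It produces weights $w_i=\omega(x_i)\bar w_i$, and we allow it to depend on the observed treatments. The *cost of balance* is

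$$
\Delta_\varepsilon=\min\Big\{\frac1n\sum_i\bar w_i\big(1-\omega(x_i)\big):\ \omega\text{ is a tilt whose weights satisfy (1)}\Big\}.
$$

This is a semidefinite program, and $\omega=0$ is always feasible.

Suppose only a lower bound $\eta$ on the propensities is known. One can then maximize $\sum_iw_i$ subject to (1) and $0\le w_i\le1/(K\eta)$. This program retains at least as much weight as the best tilt and needs no propensity model.

## 3 Statement of results

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences.

**Assumption 3.1** (Independence and overlap). The treatments are independent, and $\mathbb P(A_i=a)=\pi(a,x_i)\ge\eta$ for all $i,a$, where $0<\eta\le1/K$.

### 3.1 Balancing Guarantees

**Theorem 3.2** (Cost of spectral balance). *Suppose Assumption 3.1 holds, $0<\varepsilon\le1/2$ and $n\eta\varepsilon^2\ge p$. For any covariates and any $t\ge0$, with probability at least $1-e^{-t}$,*

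$$
\Delta_\varepsilon\le C\,\frac{p\log(Kn\eta/p)+t}{n\eta\,\varepsilon^2}. \tag{3}
$$

*In particular, let $0<\delta\le1/2$ and suppose*

$$
n\eta\ge \frac{Cp}{\varepsilon^2\delta}\log\frac K{\varepsilon\delta}. \tag{4}
$$

*Then, with probability at least $1-2K^{-p}$, some tilt gives $\varepsilon$-balanced weights with $\sum_iw_i\ge(1-\delta)n$.*

By duality, Theorem 3.2 reduces to a uniform law for ratios of quadratic forms. Let $Z$ be the largest absolute value of nine independent standard Gaussians, and define

$$
\varphi(\rho)=\mathbb E\,\frac1{\max(1,\rho Z^2)},\qquad \xi_{ia}=K\mathbf 1(A_i=a)-1 .
$$

Let $\mathcal B$ consist of all arrays

$$
\beta_{ia}=\varphi(x_i^TQx_i)\,x_i^TR_ax_i,\qquad R_a\succeq0,\quad\sum_aR_a\preceq Q .
$$

**Theorem 3.3** (Uniform law). *Let the $A_i$ be independent and uniform. Let $0<\varepsilon\le1$, $\Lambda\ge\max(n/p,K/\varepsilon^2)$ and $t\ge0$. With probability at least $1-e^{-t}$, every $\beta\in\mathcal B$ satisfies*

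$$
\Big|\sum_{i,a}\xi_{ia}\beta_{ia}\Big|\le\varepsilon\sum_{i,a}\beta_{ia}+\frac{CK}{\varepsilon}\,(p\log\Lambda+t).
$$

The class $\mathcal B$ has order $Kp^2$ parameters, yet it behaves as though it had order $p$. The proof has three parts.

1. Gaussian sampling replaces $Q$ by nine vectors and each $R_a$ by one vector.
2. The resulting arrays lie close to $\Lambda^{Cp}$ affine spaces, each built from a single subspace of dimension at most $p$ (Lemma B.2).
3. On each affine space, a matrix Bernstein bound holds without a dimension factor once a few summands are deleted (Lemma C.1).

### 3.2 Lower Bounds

**Theorem 3.4** (Limits of weighting). *Let $n\ge p\ge2$, $0<\eta\le1/K$ and $0<\varepsilon\le1/2$. Assign treatments independently, with $\pi(a,x)=\eta$ for $a<K$ and the remaining probability on arm $K$.*

**(i)** *(All weights) Suppose $n\eta\le\frac14p\log K$. There are covariates for which nonzero $\varepsilon$-balanced weights exist with probability at most $16/(p\log^2K)$.*

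**(ii)** *(All tilts) There are one-hot covariates for which*

$$
\mathbb E\Delta_\varepsilon\ge c\min\Big\{1,\frac{p\log K}{n\eta\,\varepsilon^2}\Big\}.
$$

**(iii)** *(Targets fixed in advance) Suppose $p$ divides $n$ and $n\eta\le\frac14p\log(Kp)$. There are one-hot covariates with the following property. Any tilt that is independent of the treatments and positive on at least half the subjects is $\varepsilon$-balanced with probability at most $\exp(-\sqrt{Kp}/3)$.*

For fixed $\varepsilon$ and $\delta$, part (i) and (4) identify the sample size as $\eta^{-1}p\log K$. Part (ii) shows that the leading term of (3) is sharp in all parameters whenever $n\eta/p$ is at most a fixed power of $K$. Part (iii) shows that adapting the target gains an unbounded factor as $p$ grows with $K$ fixed.

### 3.3 Computational and Statistical Guarantees

For continuous outcomes, the objective of [12] is

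$$
\mathcal L(\mathbf B)=\frac1{2n}\sum_iw_i\Big(\frac K{K-1}y_i-u_{A_i}^T\mathbf B^Tx_i\Big)^2+\frac{\lambda_2}2\|\mathbf B\|_F^2,
$$

minimized over an $L_1$-ball.

**Corollary 3.5.** *Let $w$ be $\varepsilon$-balanced with $\varepsilon\le1/2$ and $w_i\le1/(K\eta)$, and let it depend only on covariates and treatments.*

**(i)** *(Computation) Suppose $\mathbf M=\mathbf\Psi_0+\lambda_2I$ is invertible. Projected gradient descent with unit step, with gradient and projection taken in the $\mathbf M$-norm, reduces the distance to the minimizer by a factor $\varepsilon$ per iteration.*

**(ii)** *(Estimation) Suppose $y_i=\frac{K-1}Ku_{A_i}^T\mathbf B_\star^Tx_i+e_i$ with $\mathbf B_\star$ in the ball. Given the treatments, let the errors be independent and centered, with variance at most $\sigma^2$. For $\lambda_2=0$, any minimizer satisfies*

$$
\mathbb E\big[\|\Sigma^{1/2}(\widehat{\mathbf B}-\mathbf B_\star)\|_F^2\,\big|\,A\big]\le\frac{Kp\,\sigma^2}{(1-\varepsilon)\,n\eta}.
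$$

## 4 Discussion and Limitations

The favorable landscape described in [12] is attainable for every covariate set once $n\eta$ exceeds a constant multiple of $p\log K$. In the worst case it is unattainable earlier.

Retargeting changes the population, and $\Sigma$ may lose directions that some arm never observes. Corollary 3.5(ii) says nothing about those directions. Our results concern second moments only, and they do not assert that energy balancing weights attain the bound.

Two quantitative questions remain open. We do not know whether $\log(Kn\eta/p)$ in (3) can always be replaced by $\log K$. Also, the lower bound's dependence on $\varepsilon$ is proved only for tilts, so general weights may do better as $\varepsilon\to0$.

## A Preliminaries

In the appendices, $\|\cdot\|$ is the Euclidean or Frobenius norm. We use symmetrization and Rademacher contraction [14, Lemma 6.3 and Theorem 4.12], together with the following facts.

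**(F1)** Consider $D+N$ polynomial equations on $\mathbb C^D\times\mathbb C^N$, each of degree at most one in each group of variables. They have at most $\binom{D+N}D$ isolated solutions [18].

**(F2)** On an irreducible complex variety of dimension $D$ and degree $g$, the polynomials of degree at most $k$ span a space of dimension at most $g\binom{D+k}D$ [5].

**(F3)** If $Y\sim N(0,\sigma^2I)$ and $\mathcal A=-\mathcal A$, then $\mathbb P(Y\in h+\mathcal A)\ge e^{-\|h\|^2/(2\sigma^2)}\,\mathbb P(Y\in\mathcal A)$. This follows from the density formula and Jensen's inequality.

**(F4)** Let $g_j$ be independent standard Gaussians, $0\le a_j\le1$ and $s=\sum a_j$. Then $\mathbb P(\sum a_jg_j^2\le s/2)\le e^{-s/16}$ [16, Lemma 1].

**(F5)** Let $\mathcal S=\sup_f|\sum_if_i(A_i)|$ with independent $A_i$. Suppose the summands are centered and bounded by $b$, and their total variance is at most $v$ for each $f$. Then $\mathcal S\le C(\mathbb E\mathcal S+\sqrt{vu}+bu)$ with probability at least $1-e^{-u}$ [17].

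Since $\mathbb P(Z\le s)\le s^9$, we have $\mathbb EZ^{-8}<\infty$. Moreover,

$$
\min(1,Z^{-2})\le\frac{\max(1,\rho)}{\max(1,\rho Z^2)}\le\max(1,Z^{-2}). \tag{5}
$$

Together with $\mathbb P(\rho Z^2>1)\le9\rho$, this gives an absolute constant $C_0$ such that

$$
\varphi(\rho)\asymp\frac1{\max(1,\rho)},\qquad 1-\varphi(\rho)\le\min(1,9\rho)\le C_0\,\rho\,\varphi(\rho). \tag{6}
$$

## B Entropy of rescaled subspaces

Fix vectors $x_i,\tilde x_i\in\mathbb R^p$ for $i\le N$, where $N\ge p$. For $V=(v_1,\dots,v_9)\in\mathbb R^{9p}$, set

$$
\lambda_i(V)=\max\{1,|v_1^Tx_i|,\dots,|v_9^Tx_i|\}.
$$

Let $P_V$ be the orthogonal projection of $\mathbb R^N$ onto $\{(b^T\tilde x_i/\lambda_i(V))_i:b\in\mathbb R^p\}$.

**Lemma B.1** (Images of one matrix). *Let $Y\in\mathbb R^{N\times L}$ and $0<\gamma\le1/2$. Any subset of $\{P_VY:V\in\mathbb R^{9p}\}$ with pairwise distances above $\gamma\|Y\|$ has at most $(NL/(p\gamma))^{Cp}$ elements.*

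*Proof.* Put $D=9p$. Comparisons among $1,\pm v_1^Tx_i,\dots,\pm v_9^Tx_i$ define at most $CN$ hyperplanes. These cut $\mathbb R^D$ into at most $(CN/p)^D$ regions, and every $\lambda_i$ is affine on each closed region. It suffices to treat one region. Extend its affine functions $\lambda_i$ to $\mathbb C^D$.

Let the columns of $X_0\in\mathbb R^{N\times r}$ be a basis of $\{(b^T\tilde x_i)_i:b\in\mathbb R^p\}$. Consider the system

$$
\operatorname{diag}(\lambda)U=X_0\Theta,\qquad U+\operatorname{diag}(\lambda)U'=Y,\qquad X_0^TU'=0 .
$$

It has $N'=(2N+r)L\le3NL$ equations, linear in the $N'$ unknowns $(U,U',\Theta)$. For real $V$ in the region, it describes the orthogonal decomposition of $Y$. The solution is therefore unique and has $U=P_VY$.

It follows that the determinant of the system is not identically zero. The Zariski closure $\mathcal W$ of the graph of the solution over $\{\det\ne0\}$ is irreducible of dimension $D$.

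A generic affine subspace of codimension $D$ meets $\mathcal W$ in $\deg\mathcal W$ points, all with nonzero determinant. These points are isolated solutions of $D+N'$ equations, each of degree at most one in $V$ and at most one in $(U,U',\Theta)$. By (F1), $\deg\mathcal W\le\binom{D+N'}D$.

Let $U_1,\dots,U_m$ be separated images from this region, with $m\ge2$. Each has norm at most $\|Y\|$. Put $k=\lceil4\gamma^{-2}\log m\rceil$ and consider the polynomials

$$
f_j(U)=\Big(1-\frac{\|U-U_j\|^2}{4\|Y\|^2}\Big)^k .
$$

We have $f_j(U_j)=1$ and $0\le f_j(U_l)\le1/m$ for $l\ne j$. By diagonal dominance, the $f_j$ are linearly independent on $\mathcal W$. Thus (F2) gives

$$
m\le\binom{D+N'}D\binom{D+2k}D .
$$

For $y=(\log m)/D$, this implies $y\le C\log(NL/(p\gamma))+\log(1+y)$. Hence $y\le C\log(NL/(p\gamma))$. ∎

**Lemma B.2** (Reduction to affine spaces). *Let $0<\gamma\le1/2$ and $J=(NK/(p\gamma))^{Cp}$.*

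**(i)** *There is a map $V\mapsto P(V)$ with at most $J$ values, all orthogonal projections of rank at most $p$, such that $\|P_V-P(V)\|\le\gamma\sqrt p$.*

**(ii)** *For each value $P$ and each $M>0$, the set*

$$
\{G\in\mathbb R^{N\times K}:\ \|G\|^2\le M,\ \ G=P_VG\text{ for some }V\text{ with }P(V)=P\}
$$

*splits into at most $J$ cells. Any two members of a cell satisfy $\|(I-P)(G-G')\|\le\gamma\sqrt M$.*

*Proof.* (i) Put $\gamma_1=\gamma/(16\sqrt K)$. Take a maximal family $P_1,\dots,P_m$ among the $P_V$ with pairwise distances above $\gamma_1\sqrt p$. Let $Y$ be a standard Gaussian $N\times L$ matrix, where $L=\lceil32\log(2m)/(\gamma_1^2p)\rceil$.

A difference of orthogonal projections has operator norm at most one. By (F4), a union bound and Markov's inequality, some realization satisfies

$$
\|Y\|^2\le2NL,\qquad \|(P_j-P_l)Y\|^2>L\gamma_1^2p/2\quad(j\ne l).
$$

For $y=(\log m)/p$, Lemma B.1 gives $y\le C\log(N(1+y)/(p\gamma_1))$, and so $m\le J$. Let $P(V)$ be the first member of the family within $\gamma_1\sqrt p$ of $P_V$.

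(ii) Take a maximal family $G_1,\dots,G_m$ in the set such that the matrices $(I-P)G_j$ have pairwise distances above $\gamma\sqrt M/2$. It suffices to bound $m$. Let $V_j$ be a parameter for $G_j$.

Let $Y\in\mathbb R^{N\times K}$ have independent $N(0,M/p)$ entries, and define the symmetric sets

$$
\mathcal A_j=\big\{Y:\ \|(I-P)P_{V_j}Y\|\le\gamma\sqrt M/8,\ \ \|Y\|\le2\sqrt{MNK/p}\big\}.
$$

Since $(I-P)P_{V_j}=(P_{V_j}-P)P_{V_j}$, we have

$$
\mathbb E\|(I-P)P_{V_j}Y\|^2\le MK\gamma_1^2=\gamma^2M/256 .
$$

Markov's inequality gives $\mathbb P(Y\in\mathcal A_j)\ge1/2$. By (F3), $\mathbb P(Y\in G_j+\mathcal A_j)\ge e^{-p/2}/2$.

Some $Y$ therefore lies in at least $me^{-p/2}/2$ of the sets $G_j+\mathcal A_j$, and its norm is at most $3\sqrt{MNK/p}$. For these indices, $(I-P)P_{V_j}Y$ is within $\gamma\sqrt M/8$ of $(I-P)G_j$. The corresponding matrices $P_{V_j}Y$ thus have pairwise distances above $\gamma\sqrt M/4$. Lemma B.1 gives $m\le J$. ∎

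## C Matrix concentration after deleting a few summands

**Lemma C.1.** *Let $\zeta_i$ be independent and centered, with $|\zeta_i|\le K$ and $\mathbb E\zeta_i^2\le K$. Let $\ell\ge32$ and $0<\varepsilon\le\varepsilon_i\le1$. Suppose the fixed vectors $y_i\in\mathbb R^p$ satisfy $\|y_i\|^2\le\varepsilon\varepsilon_i/(K\ell)$. Then there is a random set $D$ such that*

$$
\sum_{i\notin D}\zeta_iy_iy_i^T\preceq\varepsilon I+\sum_i\varepsilon_iy_iy_i^T,\qquad \mathbb E|D|\le36\,Kp\,\varepsilon^{-2}e^{-\ell/16}.
$$

*Proof.* Discard zero vectors and put $z_i=y_i/\sqrt\varepsilon$, so that $\|z_i\|^2\le\varepsilon_i/(K\ell)$. Starting from $X_0=0$, define

$$
\Gamma_i=(I-X_{i-1})^{-1},\qquad q_i=z_i^T\Gamma_iz_i .
$$

Put $i$ in $D$ when $q_i>\varepsilon_i/(8K)$. This decision does not use $\zeta_i$. Then set

$$
s_i=\zeta_i\mathbf 1(i\notin D)-\varepsilon_i,\qquad X_i=X_{i-1}+s_iz_iz_i^T .
$$

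We always have $s_iq_i\le1/4$, so $X_i\prec I$ by induction. This proves the matrix inequality. It remains to bound $|D|$. Given the past, $s_i$ has mean $-\varepsilon_i$ and second moment at most $2K$, and $|s_i|\le2K$.

*First potential.* By the Sherman–Morrison formula, step $i$ changes $\operatorname{tr}(I-X)^{-1}$ by

$$
\frac{s_i}{1-s_iq_i}\,\|\Gamma_iz_i\|^2 .
$$

For $i\notin D$, the fraction is at most $s_i+2s_i^2q_i$, whose conditional mean is at most $-\varepsilon_i/2$. For $i\in D$, the fraction is at most $-\varepsilon/(1+q_i)$. The potential starts at $p$ and stays positive, so

$$
\mathbb E\sum_i\frac{\|\Gamma_iz_i\|^2}{1+q_i}\le\frac{2p}\varepsilon . \tag{7}
$$

*Second potential.* Let $\theta=\ell/4$. By the Golden–Thompson inequality, step $i$ changes $\operatorname{tr}e^{\theta X}$ by at most

$$
\frac{\exp(\theta s_i\|z_i\|^2)-1}{\|z_i\|^2}\;z_i^Te^{\theta X_{i-1}}z_i .
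$$

The scalar exponent has absolute value at most $1/2$. The conditional mean of the fraction is therefore at most $-\theta\varepsilon_i+2K\theta^2\|z_i\|^2\le-\theta\varepsilon/2$. Hence $\mathbb E\sum_iz_i^Te^{\theta X_{i-1}}z_i\le2p/(\theta\varepsilon)$. Let $\Pi_i$ be the spectral projection of $X_{i-1}$ for eigenvalues above $1/2$. Then

$$
\mathbb E\sum_i\|\Pi_iz_i\|^2\le\frac{2p}\varepsilon e^{-\ell/8}. \tag{8}
$$

*Counting deletions.* Splitting the spectrum at $1/2$ gives $q_i\le2\|z_i\|^2+\|\Pi_iz_i\|\|\Gamma_iz_i\|$. For $i\in D$, the first term is at most $q_i/2$ because $\ell\ge32$. Thus, for $i\in D$,

$$
\frac\varepsilon{9K}\le\frac{q_i}{\sqrt{1+q_i}}\le2\,\|\Pi_iz_i\|\,\frac{\|\Gamma_iz_i\|}{\sqrt{1+q_i}} .
$$

Sum over $D$ and apply the Cauchy–Schwarz inequality with (7) and (8). ∎

## D Proof of Theorem 3.3

It suffices to prove the inequality with $C\varepsilon$ in place of the first $\varepsilon$, for $\varepsilon$ below a small absolute constant. Rescaling $\varepsilon$, and enlarging $\Lambda$ by a constant factor, then gives the theorem. By adding zero vectors we may assume $2p\le n\le\Lambda p$. Set

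$$
H=p\log\Lambda,\qquad \ell=48\log\Lambda,\qquad \tau=\frac{\varepsilon^2}{K\ell},\qquad \gamma=\Lambda^{-4},\qquad M_0=\frac{K(H+t)}{\varepsilon^2}.
$$

**Step 1: A deterministic family of cells.** Take any $S\subseteq\{1,\dots,n\}$ with $|S|\le2p$. The original rows have $\tilde x_i=x_i$. For each $j\in S$, append a row $j'$ with $x_{j'}=x_j$ and $\tilde x_{j'}=x_j/\sqrt\tau$. The appended rows have no treatments and serve only to reduce leverage.

Apply Lemma B.2 to these $N\le2n$ rows. For each value $P$ of the map $P(V)$, define

$$
t_i=\frac{P_{ii}}\tau,\qquad \mathcal I=\{i\le n:t_i\le1/\varepsilon\},\qquad \mathcal N(G)=\|G\|^2+\sum_{i\le n}\sum_a\big(G_{ia}^4+t_iG_{ia}^2\big).
$$

For $M=2^jM_0$ with $j\ge0$, restrict each cell of Lemma B.2(ii) to the matrices with $\mathcal N(G)\le M$. For each $j$, this gives at most $e^{CH}$ cells over all choices of $S$ and $P$. None depends on the treatments.

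**Step 2: One cell.** For a nonempty cell $\mathcal G$, let

$$
\mathcal S=\sup_{G\in\mathcal G}\Big|\sum_{i\in\mathcal I}\sum_a\xi_{ia}\min(G_{ia}^2,1/\varepsilon)\Big| .
$$

We show that $\mathbb E\mathcal S\le C\varepsilon M$. Let $\sigma_i$ be independent random signs. Put $\zeta_{ia}=\sigma_iK\mathbf 1(A_i=a)$ for $i\in\mathcal I$, and $\zeta_{ia}=0$ on all other rows. Symmetrization and contraction give

$$
\mathbb E\mathcal S\le4\,\mathbb E\sup_{G\in\mathcal G}\Big|\sum_{i,a}\zeta_{ia}G_{ia}^2\Big| .
$$

Fix $G^0\in\mathcal G$ and write $G=G^0+F+E$, where $F=P(G-G^0)$. Then $\|F\|\le2\sqrt M$ and $\|E\|\le\gamma\sqrt M$. Replacing $G$ by $G^0+F$ changes the sum by at most $3K\gamma M\le3\varepsilon M$. Expanding the square leaves three terms.

*The fixed term.* By independence of the rows, $\mathbb E|\sum\zeta_{ia}(G^0_{ia})^2|\le\sqrt{KM}$.

*The cross term.* With $\circ$ denoting the entrywise product, this term is at most $2\|F\|\,\|P(\zeta\circ G^0)\|$. Also

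$$
\mathbb E\|P(\zeta\circ G^0)\|^2=K\tau\sum_{i\in\mathcal I}\sum_at_i(G^0_{ia})^2\le\varepsilon^2M .
$$

Its expected supremum is therefore at most $4\varepsilon M$.

*The quadratic term.* Factor $P=UU^T$ with orthonormal columns. Let $y_i$ be the rows of $U$, padded with zeros to length $p$. For $i\in\mathcal I$, put $\varepsilon_i=\varepsilon\max(1,t_i)$. Lemma C.1 applies to $(\zeta_{ia})_{i\in\mathcal I}$ and to its negative, for each $a$.

Let $D$ collect all pairs $(i,a)$ deleted in these $2K$ applications. Since $e^{-\ell/16}=\Lambda^{-3}$,

$$
\mathbb E|D|\le72K^2p\,\varepsilon^{-2}\Lambda^{-3}\le72p/K .
$$

Each column of $F$ lies in the range of $U$, so

$$
\Big|\sum\zeta_{ia}F_{ia}^2\Big|\le\varepsilon\|F\|^2+\sum_{i\in\mathcal I}\sum_a\varepsilon_iF_{ia}^2+K\sum_{(i,a)\in D}F_{ia}^2 .
$$

Now use $F_{ia}^2\le3(G_{ia}^2+(G^0_{ia})^2+E_{ia}^2)$. The bound $\mathcal N(G)\le M$ gives $\sum\varepsilon_iG_{ia}^2\le\varepsilon M$ and $\sum_DG_{ia}^2\le\sqrt{M|D|}$, and the same holds for $G^0$. The right side is thus at most $C\varepsilon M+6K\sqrt{M|D|}$, uniformly over the cell.

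Together, the three terms give $\mathbb E\mathcal S\le C(\varepsilon M+\sqrt{KpM})\le C\varepsilon M$, because $M\ge Kp/\varepsilon^2$.

**Step 3: All cells.** The row summands in $\mathcal S$ are bounded by $K/\varepsilon$. Their total variance is at most $K\sum_{i\le n,a}G_{ia}^4\le KM$. Apply (F5) with

$$
u=C_1\varepsilon^2M/K=C_12^j(H+t),
$$

where $C_1$ is large enough for a union bound over all cells and all $j$. With probability at least $1-e^{-t}$, every cell satisfies $\mathcal S\le C\varepsilon M$.

Fix treatments in this event. Truncating $G_{ia}^2$ and omitting rows outside $\mathcal I$ removes at most $\varepsilon(G_{ia}^4+t_iG_{ia}^2)$ from each entry. Also $|\xi_{ia}|\ge1$. Choosing the least admissible $M\ge\mathcal N(G)$, we obtain

$$
\Big|\sum_{i\le n,\,a}\xi_{ia}G_{ia}^2\Big|\le C\varepsilon\Big(M_0+\|G\|^2+\sum_{i\le n,\,a}|\xi_{ia}|\big(G_{ia}^4+t_iG_{ia}^2\big)\Big). \tag{9}
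$$

This holds simultaneously for all $S$, all $V$ and all $G=P_VG$, with $t_i$ computed from $P(V)$.

**Step 4: Choosing the appended rows.** Fix $\beta\in\mathcal B$, with matrices $Q$ and $R_a$. Put $\nu_i^2=\max(1,x_i^TQx_i)$ and $z_i=x_i/\nu_i$. There is a set $S$ of at most $2p$ indices such that, for every $i\le n$,

$$
z_i=\sum_{j\in S}c_{ij}z_j\qquad\text{with}\qquad\sum_jc_{ij}^2\le1 . \tag{10}
$$

This is the maximal volume argument (compare [2]). Work in the span of the $z_i$, of dimension $r$; the case $r=0$ is trivial. Choose $S$ of size $2r$ to maximize the determinant of $T=\sum_{j\in S}z_jz_j^T$. For $i\in S$, (10) is immediate.

For $i\notin S$, put $q=z_i^TT^{-1}z_i$. By maximality, $i$ has the smallest leverage in $S\cup\{i\}$. The leverages sum to $r$, so $q/(1+q)\le r/(2r+1)$ and $q<1$. The least-norm coefficients have squared norm $q$, which proves (10).

**Step 5: Gaussian averaging.** Draw independent vectors $v_1,\dots,v_9\sim N(0,Q)$ and $b_a\sim N(0,R_a)$. Use the set $S$ from Step 4 and put

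$$
G_{ia}=b_a^T\tilde x_i/\lambda_i(V),\qquad W_i=\nu_i^2/\lambda_i(V)^2 .
$$

All remaining expectations are over these Gaussians. We have $G=P_VG$, and $\mathbb EG_{ia}^2=\beta_{ia}$ for $i\le n$.

By (5), $\mathbb EW_i^4$ and $\mathbb EW_i^{-2}$ are bounded. Furthermore, $G_{ia}^2=W_i(b_a^Tz_i)^2$ with independent factors, $\beta_{ia}\asymp z_i^TR_az_i$, and $\sum_az_i^TR_az_i\le1$. Writing $B=\sum_{i,a}\beta_{ia}$, we obtain

$$
\mathbb EG_{ia}^4\le C\beta_{ia}\quad(i\le n),\qquad \mathbb E\|G\|^2\le B+Cp/\tau\le B+CM_0 . \tag{11}
$$

It remains to control $t_i$. By (10), every vector $g$ in the range of $P_V$ satisfies

$$
g_i=\sqrt{\tau W_i}\,\sum_{j\in S}c_{ij}W_j^{-1/2}g_{j'}\qquad(i\le n).
$$

Hence $(P_V)_{ii}\le\tau h_i$, where $h_i=W_i\sum_jc_{ij}^2/W_j$. The Cauchy–Schwarz inequality gives $\mathbb E[W_i^2/W_j]\le C$, and therefore

$$
\mathbb E[h_iG_{ia}^2]\le C\beta_{ia}. \tag{12}
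$$

Let $e_i\le1$ be the norm of row $i$ of $P(V)-P_V$. Then $\sum e_i^2\le\gamma^2p$ and $t_i\le2h_i+2e_i^2/\tau$. Using $1/\tau\le48\Lambda^2$ and $K\le\Lambda$, and summing over the original rows,

$$
\frac2\tau\sum|\xi_{ia}|e_i^2G_{ia}^2\le\frac{2K\gamma\sqrt{Kp}}\tau\Big(\sum G_{ia}^4\Big)^{1/2}\le\sum G_{ia}^4+Cp . \tag{13}
$$

Let $X=\sum\xi_{ia}\beta_{ia}$. Since $|\xi_{ia}|\le\xi_{ia}+2$, we have $\sum|\xi_{ia}|\beta_{ia}\le|X|+2B$. Taking expectations in (9) and using (11)–(13) gives

$$
|X|\le C\varepsilon\,(M_0+B+|X|).
$$

For $C\varepsilon\le1/2$, this yields $|X|\le2C\varepsilon B+2CK(H+t)/\varepsilon$, as required. ∎

## E Proof of Theorem 3.2

For a nonnegative vector $w$, define

$$
\mathcal Z(w)=\sup_{\beta\in\mathcal B}\Big\{\Big|\sum_{i,a}w_i\xi_{ia}\beta_{ia}\Big|-\frac\varepsilon2\sum_{i,a}w_i\beta_{ia}\Big\}.
$$

This function is nonnegative, convex and positively homogeneous in $w$.

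**Duality.** Condition (1) says that $\sum_iw_i(\pm\xi_{ia}-\varepsilon)x_ix_i^T\preceq0$ for every $a$ and both signs. Let $T=2C_0/\varepsilon$, with $C_0$ from (6). The values of tilts on the sample form a compact convex set, so the minimax theorem [21] gives

$$
n\Delta_\varepsilon=\sup_{R_a^\pm\succeq0}\ \min_\omega\ \sum_i\bar w_i\Big\{1-\omega(x_i)+T\omega(x_i)\sum_{a,\pm}(\pm\xi_{ia}-\varepsilon)\,x_i^TR_a^\pm x_i\Big\}.
$$

Given the multipliers, put $Q=\sum_{a,\pm}R_a^\pm$ and choose $\omega(x)=\varphi(x^TQx)$. Both arrays $\beta^\pm_{ia}=\omega(x_i)x_i^TR_a^\pm x_i$ belong to $\mathcal B$. By (6), the expression in braces is at most $T\sum_{a,\pm}(\pm\xi_{ia}-\varepsilon/2)\beta^\pm_{ia}$. Hence

$$
n\Delta_\varepsilon\le2T\,\mathcal Z(\bar w). \tag{14}
$$

**Reduction to equal randomization.** Given the treatments, draw independent Bernoulli variables $\kappa_i$ with means $\eta/\pi(A_i,x_i)$. Then $\bar w=\mathbb E[\kappa\mid A]/(K\eta)$, so Jensen's inequality gives

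$$
\mathcal Z(\bar w)\le\frac{\mathbb E[\mathcal Z(\kappa)\mid A]}{K\eta}. \tag{15}
$$

For every $a$, we have $\mathbb P(\kappa_i=1,A_i=a)=\eta$. Thus $n'=\sum\kappa_i$ is binomial with mean $nK\eta$. Given $\kappa$, the retained treatments are independent and uniform.

Apply Theorem 3.3 to the retained subjects, with tolerance $\varepsilon/2$ and $\Lambda'=n'/p+4K/\varepsilon^2$. Integrating its tail bound, with $\vartheta=c\varepsilon/K$, gives

$$
\mathbb E[e^{\vartheta\mathcal Z(\kappa)}\mid\kappa]\le2(\Lambda')^{p/2}.
$$

The binomial moment bound $\mathbb E(n')^p\le(nK\eta+p)^p$ and the hypothesis $n\eta\varepsilon^2\ge p$ imply

$$
\mathbb Ee^{\vartheta\mathcal Z(\kappa)}\le2(6Kn\eta/p)^{p/2}.
$$

By Jensen's and Markov's inequalities, with probability at least $1-e^{-t}$,

$$
\mathbb E[\mathcal Z(\kappa)\mid A]\le\frac{CK}\varepsilon\big(p\log(Kn\eta/p)+t\big).
$$

Combining this with (14) and (15) proves (3).

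**Retained weight.** The $\bar w_i$ are independent and nonnegative, with mean one and second moment at most $1/(K\eta)$. Hence $n^{-1}\sum\bar w_i\ge1-\sqrt{2t/(nK\eta)}$ with probability at least $1-e^{-t}$. Take $t=p\log K$. Under (4), both this square root and the right side of (3) are at most $\delta/2$. ∎

## F Proof of Theorem 3.4

Call the arms $1,\dots,K-1$ *rare*.

**(i)** Let $q=4n$ and $x_i=(1,q^i,q^{2i},\dots,q^{(p-1)i})$. Suppose $w\ne0$ is balanced. For $0\le j<p$, put

$$
\theta_j=\frac1K\sum_iw_iq^{2ij}>0,\qquad I_j=\Big\{i:\ w_iq^{2ij}\ge\frac{\theta_j}{2n}\Big\}.
$$

The diagonal of (1) shows that each arm's sum of $w_iq^{2ij}$ lies in $[\theta_j/2,\,3\theta_j/2]$. Thus $I_j$ meets every arm. For $i\in I_j$ and $i'\in I_{j+1}$, the same bounds give

$$
q^{2i}\le3n\,\frac{\theta_{j+1}}{\theta_j},\qquad q^{2i'}\ge\frac1{3n}\,\frac{\theta_{j+1}}{\theta_j}.
$$

So $q^{2(i-i')}\le9n^2<q^2$, and $i\le i'$. Since each $I_j$ has at least two elements, $\max I_j<\min I_{j+2}$. The treatment sequence therefore contains $r=\lceil p/2\rceil$ disjoint successive intervals, each showing every rare arm.

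In an infinite sequence, the time needed to see all rare arms is a sum of independent geometric variables with success probabilities $\eta,2\eta,\dots,(K-1)\eta$. Its mean is at least $(\log K)/\eta$, and its variance is at most $2/\eta^2$.

Balance requires a sum of $r$ independent such times to be at most $n\le r\log K/(2\eta)$. By Chebyshev's inequality, this has probability at most $8/(r\log^2K)\le16/(p\log^2K)$.

**(ii)** For a small absolute constant $c_0$, let

$$
N=\min\big\{\lfloor n/p\rfloor,\ \lceil c_0\log K/(\eta\varepsilon^2)\rceil\big\}.
$$

Place $N$ subjects at each of the first $p-1$ coordinate vectors, and the rest at the last one. Fix one of the first $p-1$ strata. Let $N_a$ be its arm counts and $T$ its total weight $\sum\bar w_i$.

If a balancing tilt is positive on this stratum, then any two rare arms satisfy

$$
N_a+N_{a'}>0,\qquad |N_a-N_{a'}|\le\varepsilon(N_a+N_{a'}). \tag{16}
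$$

Form $J=\lfloor(K-1)/2\rfloor\ge K/4$ disjoint pairs of rare arms. Condition on the pair, or the unpaired arm, to which each subject belongs. This determines $T$, and the splits within pairs are independent fair binomials. By the standard lower bound on binomial tails, a pair with total $s$ violates (16) with probability at least $c\exp(-C\varepsilon^2s)$.

Let $\mathcal E$ be the event that the pair totals sum to at most $8J(N\eta+1)$. Given any one subject's treatment, Markov's inequality shows that $\mathcal E$ has probability at least $3/4$. Hence $\mathbb E[T\mathbf 1_{\mathcal E}]\ge3N/4$.

On $\mathcal E$, at least $J/2$ pairs have total at most $16(N\eta+1)$. For small $c_0$, each of them violates (16) with probability at least $c/K$. So, with conditional probability at least an absolute constant, every balancing tilt vanishes on the stratum. Summing over strata gives $\mathbb E\Delta_\varepsilon\ge c(p-1)N/n$, which proves (ii).

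**(iii)** Place $n/p$ subjects at each coordinate vector, and condition on the tilt. It is positive on at least $p/2$ strata, and each of these must contain every rare arm. A given rare arm is absent from a given stratum with probability

$$
(1-\eta)^{n/p}\ge e^{-2n\eta/p}\ge(Kp)^{-1/2}.
$$

Multinomial counts are negatively associated, and the strata are independent. Balance therefore has probability at most

$$
\exp\Big(-\frac{(K-1)p}{2\sqrt{Kp}}\Big)\le\exp\big(-\sqrt{Kp}/3\big). \qquad∎
$$

## G Proofs of Proposition 2.1 and Corollary 3.5

***Proof of Proposition 2.1.*** Average the quadratic form of $\mathbf\Psi$ over $f_j\otimes v$, where $(f_j)$ is an orthonormal basis of $\mathbb R^{K-1}$. The result is $v^T\Sigma v/(K-1)$, which gives both eigenvalue comparisons. The identity $\sum_au_au_a^T=\frac K{K-1}I$ shows that (1) implies (2).

For the converse, $u_a^Tu_{a'}=-1/(K-1)$ for $a\ne a'$ gives

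$$
(u_a\otimes v)^T(\mathbf\Psi-\mathbf\Psi_0)(u_a\otimes v)=\frac{K-2}{(K-1)^2}\,v^T(\Sigma_a-\Sigma)v .
$$

Under (2), the left side has absolute value at most $\varepsilon\,v^T\Sigma v/(K-1)$. The claim follows because $(K-1)/(K-2)\le2$. ∎

***Proof of Corollary 3.5.*** (i) By (2), the Hessian $\mathbf\Psi+\lambda_2I$ lies between $(1-\varepsilon)\mathbf M$ and $(1+\varepsilon)\mathbf M$. The gradient step is therefore $\varepsilon$-Lipschitz in the $\mathbf M$-norm. Projection is nonexpansive, and the minimizer is a fixed point of the iteration.

(ii) Multiply observation $i$ by $\sqrt{w_i/n}$. The fitted vector is the projection of the response onto a closed convex set containing the true mean. This set lies in a subspace of dimension at most $p(K-1)$, so the fitting error is at most the norm of the noise projected onto that subspace.

Each rescaled noise coordinate has variance at most $K\sigma^2/((K-1)^2n\eta)$. Consequently,

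$$
\mathbb E\big[\|\mathbf\Psi^{1/2}\operatorname{vec}(\widehat{\mathbf B}-\mathbf B_\star)\|^2\,\big|\,A\big]\le\frac{Kp\,\sigma^2}{(K-1)\,n\eta}.
$$

The lower bound in (2) completes the proof. ∎
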